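\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\KL}{\mathrm{KL}}

\title{Using the discriminative Naive Bayes without conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the features are independent given the label, the posterior can be computed from the prior and the single-feature posteriors alone. This is the discriminative form of the Naive Bayes. We determine when it needs the independence assumption. First, every observation law of finite total correlation is the marginal of a joint law for which the formula is exact. Second, there is an all-or-nothing threshold in the number of classes. With $T$ binary features and fewer than $\lceil 2^T/(T+1)\rceil$ classes, every choice of positive marginals admits dependent laws for which the formula is exact. From that number on, almost no choice does. We also locate the threshold, up to a factor $1+o(1)$, for every Bayesian network classifier with bounded in-degree and bounded alphabets. Finally, we describe the regular laws on binary features whose posterior remains a Logistic Regression whichever features are missing. With three classes or more, features interact only in disjoint pairs. With two classes, they interact along paths, along cycles, or within blocks of at most four.
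\end{abstract}

\section{Introduction}

A classifier receives an observation $y=(y_1,\dots,y_T)$ and returns a probability for each value $i\in\{1,\dots,N\}$ of a label $x$. Write $\pi(i)=p(x=i)$ and $L^{(t)}_{y_t}(i)=p(x=i\mid y_t)$. Azeraf, Monfrini and Pieczynski \cite{amp20} proved that if $p$ is a Naive Bayes, that is, if the features are independent given $x$, then
\begin{align}
p(x=i\mid y)=\frac{\pi(i)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(i)}{\sum_{j=1}^N\pi(j)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(j)}.\label{nb}
\end{align}
They deduced that logistic functions $L^{(t)}$ give a Logistic Regression, and they later extended \eqref{nb} to other generative models \cite{amp22}. In these results the generative model is a sufficient condition. Our aim is to find out how far it is necessary.

Hilden \cite{hilden} observed that independence is not always needed, because a factor shared by all classes cancels in the Bayes rule. Zhang \cite{zhang} studied a similar cancellation. Domingos and Pazzani \cite{dp} and Kuncheva \cite{kuncheva} gave dependent laws for which the predicted label remains optimal, a weaker property than \eqref{nb}. For the Logistic Regression, Roos et al.\ \cite{roos} compared families of posteriors when all features are observed, and Guo and Geng \cite{gg} studied when deleting a feature leaves the coefficients unchanged.

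We make three contributions:
\begin{enumerate}
\item We show that \eqref{nb} is compatible with every observation law of finite total correlation, discrete or continuous (Proposition 2). The hypothesis of \cite{amp20} only allows mixtures of $N$ product laws.
\item For finite alphabets, we describe all laws with given positive conditional tables that satisfy \eqref{nb}, or its extension to Bayesian network classifiers (Proposition 3). Our main result gives the number of classes at which the generative model becomes necessary (Proposition 4).
\item We prove a converse to the link with the Logistic Regression. It concerns joint laws on binary features, and it lets the coefficients change when features are deleted (Proposition 5).
\end{enumerate}

Section 2 treats general feature spaces, Section 3 the threshold, and Section 4 the Logistic Regression. Two lemmas used in Section 3 are proved in the appendix.

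\section{The discriminative formula with dependent features}

\subsection{Exact laws}

In this section each $y_t$ takes values in a standard Borel space, and the law of $y$ has a density with respect to a product of $\sigma$-finite measures. Priors are positive and logarithms are natural. For any joint law $p$, we set:
\begin{itemize}
\item $q_i(y)=\prod_t p(y_t\mid x=i)$;
\item $\bar q(y)=\sum_i\pi(i)q_i(y)$.
\end{itemize}
We call $p$ \emph{exact} if \eqref{nb} holds almost surely. The following starting point is essentially Hilden's observation.

\paragraph{Proposition 1.} A law $p$ is exact if and only if there is a function $h\ge0$ such that $p(y\mid x=i)=h(y)q_i(y)$ almost everywhere, for every $i$.

\paragraph{Proof.} Since $L^{(t)}_{y_t}(i)=\pi(i)p(y_t\mid x=i)/p(y_t)$, the right side of \eqref{nb} equals $\pi(i)q_i(y)/\bar q(y)$. It is defined almost surely, because $q_i(y)>0$ almost surely in class $i$. If $p$ is exact, take $h(y)=p(y)/\bar q(y)$, with $h=0$ where $\bar q=0$. Conversely, $h$ cancels in the Bayes rule. \hfill$\square$

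\medskip
The Naive Bayes is the case $h=1$. Other choices of $h$ are constrained, since $hq_i$ must have the same marginals as $q_i$ in all classes at once. For example, take four binary features and two classes with mean vectors $\alpha,\beta\in(0,1)^4$. For small $\varepsilon$, one can use
\[
h(y)=1+\varepsilon(y_1-\alpha_1)(y_2-\alpha_2)(y_3-\beta_3)(y_4-\beta_4).
\]
Indeed, each class centers two of the four factors, so no marginal changes.

\subsection{Exact laws with a prescribed observation law}

The total correlation of a law $\mu$ with marginals $\mu_t$ is $\KL(\mu\,\|\bigotimes_t\mu_t)$. It is always finite on finite alphabets.

\paragraph{Proposition 2.} Let $\mu$ have finite total correlation. For every $N$, there is an exact law with $N$ classes whose observation law is $\mu$. Unless $\mu$ is a mixture of fewer than $N$ product laws, the $N$ class-conditional laws can be taken pairwise distinct.

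\medskip
On finite alphabets, the construction is a fixed point of the EM algorithm \cite{dlr}. The same fixed-point equation appears in correlation explanation \cite{corex}.

\paragraph{Proof.} If $\mu$ is a mixture of fewer than $N$ products, repeating a component gives a suitable Naive Bayes. Assume that it is not.

Give each feature space a compact metrizable topology with the same Borel sets. The mixtures of at most $N$ products form a weakly compact set, and $\KL$ is lower semicontinuous. Hence some mixture $\bar q=\sum_{i=1}^N\pi(i)q_i$ of product measures minimizes $\KL(\mu\|\bar q)$. The minimum is finite, so $h=d\mu/d\bar q$ exists.

Define $Q(i,dy)=\pi(i)q_i(dy)$ and $p=hQ$. The observation law of $p$ is $\mu$. Let $Q'$ be the Naive Bayes with the prior and class-conditional marginals of $p$, and let $\bar q'$ be its observation law. The chain rule and the data processing inequality give
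\[
\KL(\mu\|\bar q)=\KL(p\|Q)=\KL(p\|Q')+\KL(Q'\|Q)\ge\KL(\mu\|\bar q')+\KL(Q'\|Q).
\]
Minimality forces $Q'=Q$. By Proposition 1, it remains to show that all $\pi(i)$ are positive and all $q_i$ are distinct.

Otherwise $\bar q$ has fewer than $N$ components, so $\bar q\neq\mu$. Rectangles determine a law, and the complement of a rectangle is a finite disjoint union of rectangles. Thus some rectangle $R$ has $\mu(R)>\bar q(R)$, and $\int_Rh\,dq_i>q_i(R)$ for some $i$ with $\pi(i)>0$. The law $\nu=q_i(\cdot\mid R)$ is a product. Its density $f=d\nu/d\bar q$ is bounded, and $\int f\,d\mu=\int h\,d\nu>1$. For small $\varepsilon>0$,
\[
\KL\big(\mu\,\|\,(1-\varepsilon)\bar q+\varepsilon\nu\big)=\KL(\mu\|\bar q)-\int\log\big(1+\varepsilon(f-1)\big)\,d\mu<\KL(\mu\|\bar q).
\]
This mixture has at most $N$ components, a contradiction. \hfill$\square$

\section{The number of classes at which the generative model becomes necessary}

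\subsection{Bayesian network classifiers}

Now let $y$ lie in $\Omega=\prod_t\{0,\dots,M_t-1\}$, with $M_t\ge2$. Let $G$ be a directed acyclic graph on the features, with parent sets $\mathrm{pa}(t)$. A family $\theta$ of positive conditional tables defines the law
\[
q_\theta(y)=\prod_t\theta^{(t)}(y_t\mid y_{\mathrm{pa}(t)}).
\]
Fix a prior $\pi$ and tables $\Theta=(\theta_1,\dots,\theta_N)$. The \emph{network law} is $Q(i,y)=\pi(i)q_{\theta_i}(y)$, and $\bar q$ is its observation law. For $p=Q$, the formula of \cite[Proposition 2.1]{amp22} reads
\begin{align}
p(x=i\mid y)\propto\pi(i)\prod_{t=1}^T\frac{p(x=i\mid y_t,y_{\mathrm{pa}(t)})}{p(x=i\mid y_{\mathrm{pa}(t)})}.\label{bn}
\end{align}
When $G$ has no edge, this is \eqref{nb}.

Let $\mathcal E(\Theta)$ be the set of joint laws $p$ with prior $\pi$ such that:
\begin{itemize}
\item $p$ has the tables $\Theta$, that is, $p(y_t,y_{\mathrm{pa}(t)}\mid i)=\theta_i^{(t)}(y_t\mid y_{\mathrm{pa}(t)})\,p(y_{\mathrm{pa}(t)}\mid i)$ for all $i,t,y$;
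\item formula \eqref{bn} is well defined and true whenever $p(y)>0$.
\end{itemize}
These laws need not factorize along $G$. We use the notations
\[
K=\prod_tM_t,\qquad D_t=(M_t-1)\prod_{s\in\mathrm{pa}(t)}M_s,\qquad D=1+\sum_tD_t.
\]
The $D-1$ free parameters of $\theta$ are the entries $\theta^{(t)}(a\mid z)$ with $a\ge1$. Let $E(\theta)\subset\mathbb R^\Omega$ be the span of $q_\theta$ and its partial derivatives in these parameters. Finally, set $S(\Theta)=E(\theta_1)+\dots+E(\theta_N)$.

\subsection{Describing all the exact laws}

\paragraph{Proposition 3.} For all positive tables $\Theta$,
\[
\mathcal E(\Theta)=\{hQ:\ h\in\mathbb R^\Omega,\ h\ge0,\ h-1\perp S(\Theta)\}.
\]
This is a polytope of dimension $K-\dim S(\Theta)\ge K-ND$. It contains a law $p$ under which $y$ takes at most $ND$ values and for which, with $H$ the entropy,
\begin{align}
\KL(p\|Q)\ge H(\bar q)-\log(ND).\label{far}
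\end{align}

\paragraph{Proof.} If $p$ has the tables $\Theta$, the $t$-th factor of \eqref{bn} equals $\theta_i^{(t)}(y_t\mid y_{\mathrm{pa}(t)})/p(y_t\mid y_{\mathrm{pa}(t)})$ wherever it is defined. So \eqref{bn} implies $p=hQ$ with $h(y)=p(y)/\bar q(y)$. Conversely, if $p=hQ$ has these tables, all classes have the same support, and \eqref{bn} is well defined and true.

For $h\ge0$, put $P_i=hq_{\theta_i}$. This is a probability if and only if $\langle h,q_{\theta_i}\rangle=1$. Moreover,
\[
\Big\langle h,\frac{\partial q_{\theta_i}}{\partial\theta^{(t)}(a\mid z)}\Big\rangle
=\frac{P_i(y_t=a,\,y_{\mathrm{pa}(t)}=z)}{\theta_i^{(t)}(a\mid z)}-\frac{P_i(y_t=0,\,y_{\mathrm{pa}(t)}=z)}{\theta_i^{(t)}(0\mid z)}.
\]
These quantities all vanish if and only if $P_i$ has the tables $\theta_i$. The function $h=1$ satisfies all these linear equations, so together they say $h-1\perp S(\Theta)$. The nonnegative solutions form a bounded set, since $q_{\theta_1}>0$. They include the strictly positive vector $1$, which gives the dimension.

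For such an $h$,
\[
\KL(hQ\|Q)=-\sum_yh(y)\bar q(y)\log\bar q(y)-H(h\bar q).
\]
The first term is linear in $h$ and equals $H(\bar q)$ at $h=1$. It is therefore at least $H(\bar q)$ at some vertex. A vertex has at most $\dim S(\Theta)\le ND$ nonzero coordinates, so there $H(h\bar q)\le\log(ND)$. \hfill$\square$

\medskip
When $G$ has no edge, $\KL(p\|Q)=\sum_tH(y_t\mid x)-H(y\mid x)$ measures the dependence of the features given the label. For any law with the given marginals, it is at most $\sum_tH(y_t\mid x)\le H(\bar q)$. Thus \emph{whatever the positive marginals, formula \eqref{nb} is exact for a law whose dependence is within $\log(ND)$ of the largest possible}. For fixed $N$ and bounded alphabets this gap is $O(\log T)$, whereas the dependence can be of order $T$.

The spaces $S(\Theta)$ also arise when the label is hidden, as tangent spaces to mixture models \cite{gss}. The orthogonality condition is then a likelihood equation, as in the log-normal polytopes of \cite{ah21}.

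\subsection{Locating the threshold}

We can now state the main result.

\paragraph{Proposition 4.} For every graph $G$ and all alphabet sizes, there is an integer $N^*\ge K/D$ with the following properties.
\begin{enumerate}
\item[(a)] If $N<N^*$, then for \emph{every} positive $\Theta$, the set $\mathcal E(\Theta)$ contains strictly positive laws that do not factorize along $G$. If $N\ge N^*$, then $\mathcal E(\Theta)=\{Q\}$ for \emph{almost every} $\Theta$.
\item[(b)] Let $D_-=D-\sqrt{2\log D\sum_tD_t^2}$. If $D_->0$, then
\[
\frac KD\le N^*\le\frac K{D_-}+D.
\]
In particular, uniformly over graphs with bounded in-degree and bounded alphabets,
\[
N^*=\Big(1+O\big(\sqrt{\log T/T}\big)\Big)\frac KD.
\]
\item[(c)] For the Naive Bayes, $N^*$ is the generic rank of complex $M_1\times\dots\times M_T$ tensors. For $T\ge3$ binary features,
\[
N^*=\Big\lceil\frac{2^T}{T+1}\Big\rceil,
\]
and for almost every $\Theta$ we have $\dim\mathcal E(\Theta)=\max\{0,2^T-N(T+1)\}$. The only exception to the dimension formula is $(T,N)=(4,3)$, where the dimension is $2$.
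\end{enumerate}

Part (c) combines Proposition 3 with a known theorem on tensors. Part (b) needs a further argument. The closest bound, due to Blomenhofer and Casarotti \cite{bc}, assumes that the model is invariant under an irreducible group action, and the work \cite{acs} treats two-component mixtures of decomposable models. We assume neither a group action nor decomposability.

The rank of a polynomial matrix equals its maximum almost everywhere. Let $r_n$ be this maximal value of $\dim S(\theta_1,\dots,\theta_n)$, with $r_0=0$, and put $\delta_n=r_{n+1}-r_n$. Almost everywhere,
\begin{align}
\delta_n=r_1-\dim\big(E(\theta)\cap S(\theta_1,\dots,\theta_n)\big),\label{inc}
\end{align}
so $D\ge\delta_0\ge\delta_1\ge\dots\ge0$. For a subspace $U\subset\mathbb R^\Omega$, let $d(U)$ be the maximal rank, over $\theta$, of the scalar product pairing between $U$ and $E(\theta)$. The appendix proves the next two statements.

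\paragraph{Lemma 1.} If $\delta_n=\delta_{n+1}$, there is a subspace $U$ with $d(U)=\delta_n$ and $\dim U\ge(n+2)\delta_n$.

\paragraph{Lemma 2.} Every subspace $U$ satisfies $d(U)\ge(D_-/K)\dim U$.

\paragraph{Proof of Proposition 4.} Since $r_n\le K$, some $\delta_n$ vanishes. When $\delta_n=0$, almost every space $S(\theta_1,\dots,\theta_n)$ contains $q_\theta$ for almost every $\theta$. By continuity it contains all point masses, so $r_n=K$. Let $N^*$ be the least $n$ with $r_n=K$. As $r_n\le nD$, we have $N^*\ge K/D$.

(a) If $N<N^*$, then $\dim S(\Theta)\le r_N<K$ for every $\Theta$. Proposition 3 gives positive laws in $\mathcal E(\Theta)$ other than $Q$, and $Q$ is the only law with this prior and these tables that factorizes along $G$. If $N\ge N^*$, then $S(\Theta)=\mathbb R^\Omega$ almost everywhere, which forces $h=1$.

(b) If $\delta_n=\delta_{n+1}>0$, the two lemmas give $\delta_n\ge(D_-/K)(n+2)\delta_n$, so $n+2\le K/D_-$. From $n_0=\lfloor K/D_-\rfloor$ on, the integers $\delta_n$ therefore decrease strictly until they vanish. Hence $\delta_{n_0+D}=0$ and $N^*\le n_0+D$.

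Suppose that all $D_t$ are at most a constant $B$. Then $T<D\le BT+1$, $\sum_tD_t^2\le BD$ and $K\ge2^T$. The asymptotic formula follows.

(c) Without edges, $E(\theta)$ is the tangent space at $q_\theta$ to the cone of rank-one tensors. Positive multiples of the $q_\theta$ are Zariski dense in the complex cone. By Terracini's lemma, $r_N$ is the dimension of the closure of the set of tensors of rank at most $N$. So $N^*$ is the generic rank. For binary formats, Catalisano, Geramita and Gimigliano \cite{cgg} proved that this dimension is $\min\{2^T,N(T+1)\}$, except that it is $14$ for $(T,N)=(4,3)$. Proposition 3 concludes. \hfill$\square$

\medskip
The homogeneous Naive Bayes, proposed in \cite{amp20} for texts, has its own threshold. Consider laws that are exchangeable within each class, with a word distribution $b_i$ on $M$ words. Then $h$ is symmetric, and $h-1$ corresponds to the form $F(u)=\sum_y(h(y)-1)u_{y_1}\cdots u_{y_T}$. The condition of Proposition 3 becomes $\nabla F(b_i)=0$ for all $i$. For $T\ge3$, the Alexander--Hirschowitz theorem \cite{ah95} says that $N$ general points force $F=0$ exactly when
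\[
N\ge\Big\lceil\frac1M\binom{M+T-1}{T}\Big\rceil,
\]
with one more point needed for $(T,M)=(3,5),(4,3),(4,4),(4,5)$. This is therefore the threshold for exchangeable laws.

\section{The Logistic Regression with missing features}

\subsection{Stably logistic laws}

In this section the features are binary and $p$ is strictly positive. We call $p$ \emph{stably logistic} if, for every set $A$ of features,
\[
p(x=i\mid y_A)\propto\exp\Big(c^A_i+\sum_{t\in A}W^A_{it}\,y_t\Big).
\]
The coefficients may depend on $A$. We call such a law \emph{regular} if $W^A_{1t},\dots,W^A_{Nt}$ are pairwise distinct whenever $t\in A$ and $|A|\ge T-1$. Some condition of this kind is needed, since any law in which $y$ is independent of $x$ is stably logistic.

By \cite[Proposition 2]{amp20}, applied to each $A$, every positive Naive Bayes on binary features is stably logistic. For real features, Gaussian classes with any common covariance have the same property, so it does not restrict which features interact. A related closure property, for whole exponential families, is studied under the name of cuts \cite{bnk}. We show that binary features are much more constrained, already with two or three classes.

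\subsection{Stably logistic laws and the Naive Bayes}

Write $P_i=p(\cdot\mid x=i)$ and $\sigma_t=2y_t-1$. For an undirected graph $\Gamma$, consider the laws
\begin{align}
P_i(y)\propto\exp\Big(\sum_{\{s,t\}\in\Gamma}J_{st}\sigma_s\sigma_t+\sum_tg_{it}\sigma_t\Big),\label{ising}
\end{align}
where the couplings $J_{st}$ do not depend on the class.

\paragraph{Proposition 5.} Let $p$ be a regular stably logistic law.
\begin{enumerate}
\item[(a)] If $N\ge3$, then $p$ has the form \eqref{ising}, and the edges of $\Gamma$ are disjoint. If $p$ also satisfies \eqref{nb}, it is a Naive Bayes.
\item[(b)] If $N=2$, the features split into blocks that are independent given $x$. Each block either has three or four features, or has the form \eqref{ising} on a path or a cycle, with $g_{1t}=-g_{2t}$ at every vertex of degree two. A single vertex counts as a path.
\end{enumerate}
Conversely, all laws of these forms are stably logistic, provided that the exceptional blocks of three or four features are. The number four cannot be lowered.

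\paragraph{Proof.} Call a function \emph{multiplicative} if it equals $c\prod_r\rho_r^{y_r}$ with $c,\rho_r>0$, and call $\rho_r$ its \emph{ratio} in $y_r$. A law is stably logistic if and only if all quotients $P_i(y_A)/P_j(y_A)$ are multiplicative.

Write $s\sim t$ if the odds ratio of $(y_s,y_t)$ under $P_i$, given the other features, is not identically $1$. This graph does not depend on $i$. Every monomial of the multilinear expansion of $\log P_i$ is supported on a clique. So the connected components are independent given $x$, and we may treat them separately.

Write $P_2/P_1=c\prod_tw_t^{y_t}$. Regularity gives $w_t\ne1$. If $y_{-B}$ denotes the features outside $B$, then
\[
\frac{P_2(y_{-B})}{P_1(y_{-B})}=c\,m_B\prod_{r\notin B}w_r^{y_r},\qquad\text{where}\quad m_B=\mathbb E_1\Big[\prod_{t\in B}w_t^{y_t}\ \Big|\ y_{-B}\Big].
\]
Hence every $m_B$ is multiplicative. In particular,
\begin{align}
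m_t=1+(w_t-1)P_1(y_t=1\mid y_{-t})=c_t\prod_{s\ne t}v_{ts}^{y_s},\label{mt}
\end{align}
and $v_{ts}\ne1$ if and only if $s\sim t$. Deleting $y_t$ replaces the ratio $w_s$ by $w_sv_{ts}$.

\medskip\noindent\emph{Step 1: three classes or more.} Using class $3$ in place of class $2$ in \eqref{mt} shows that $\kappa m_t+1-\kappa$ is multiplicative for some $\kappa$. Regularity gives $\kappa\notin\{0,1\}$. Set all features other than $y_r,y_s$ to $0$. The resulting $2\times2$ table of this function has determinant
\[
\kappa(1-\kappa)c_t(1-v_{tr})(1-v_{ts}),
\]
which must vanish. So $t$ has at most one neighbor. This gives \eqref{ising} with disjoint edges.

If $\{s,t\}$ is an edge, $P_2(y_s)/P_1(y_s)$ has ratio $w_sv_{ts}\ne w_s$. Formula \eqref{nb} requires this ratio to be $w_s$, so an exact law has no edge. This proves (a). From now on $N=2$.

\medskip\noindent\emph{Step 2: each component is a path, a cycle, or a complete graph.} Let $s\sim t$, and let $z$ denote the other features. Put $v=v_{ts}$ and $a(z)=m_t(y_s=0,z)$. By \eqref{mt}, the conditional odds of $y_t$ under $P_1$ are $(m_t-1)/(w_t-m_t)$. The odds ratio $\omega(z)$ of $(y_s,y_t)$ therefore satisfies
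\[
\omega=\frac{(av-1)(w_t-a)}{(w_t-av)(a-1)},\qquad\frac1{\omega-1}=\frac{v+w_t-va-w_t/a}{(1-v)(1-w_t)}.
\]
Suppose that $t$ has two further neighbors $r,r'$. Switching $y_r$ from $0$ to $1$ replaces $a$ by $av_{tr}$. This leaves $\omega$ unchanged only if $a^2v\,v_{tr}=w_t$, which cannot hold for both values of $y_{r'}$. So $\log P_1$ has a monomial containing $y_ry_sy_t$, and $r\sim s$.

The neighbors of a vertex of degree at least three are thus pairwise adjacent. They then have degree at least three themselves, and the component is complete. Every other component is a path or a cycle.

\medskip\noindent\emph{Step 3: a complete component has at most four vertices.} Suppose that it has at least five. Keep the notation of Step 2, and put
\[
v'=v_{st},\quad b(z)=m_s(y_t=0,z),\quad m=m_{\{s,t\}},\quad\gamma=w_sv-1,\quad\gamma'=w_tv'-1.
\]
Regularity gives $\gamma\gamma'\ne0$. Let $\xi_s=P_1(y_s=1\mid z)$ and $\xi_t=P_1(y_t=1\mid z)$. Iterated conditioning yields
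\[
m=a(1+\gamma\xi_s)=b(1+\gamma'\xi_t),\qquad1+(w_t-1)\xi_t=a\big(1+(v-1)\xi_s\big).
\]
Eliminating $\xi_s$ and $\xi_t$, we obtain
\begin{align}
\gamma\Big[w_t(v'-1)+(w_t-1)\frac mb\Big]=\gamma'\big[v(w_s-1)a+(v-1)m\big].\label{four}
\end{align}
This is a linear relation, with nonzero coefficients, between the multiplicative functions $1,a,m,m/b$. There are at least three variables in $z$, and $1$ and $a$ have different ratios in each.

We claim that $a$ is proportional to $m$ or to $m/b$. The operator $F\mapsto F|_{y_r=1}-\rho F|_{y_r=0}$ kills a multiplicative function whose ratio in $y_r$ is $\rho$. It sends any other one to a nonzero multiple of its restriction to $y_r=0$. Suppose that the claim fails, so that $m$ and $m/b$ each differ from $a$ in some ratio.
\begin{itemize}
\item If these differences can be chosen in two distinct variables, use them to kill $m$ and $m/b$, and use a third variable to kill $1$. Only the term in $a$ survives in \eqref{four}, which is impossible.
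\item Otherwise both differ from $a$ in one and the same variable only. An operator in another variable kills $a$, $m$ and $m/b$ but not $1$, which is again impossible.
\end{itemize}
This proves the claim. The same argument with $1$ and $a$ exchanged shows that $m$ or $m/b$ is constant. Since $a$ is not constant, two cases remain.

In the first case, $\tau=m/a$ and $m/b$ are constant. The left side of \eqref{four} is constant and the right side is a multiple of $a$, so both vanish. The same holds with $s$ and $t$ exchanged. In particular,
\[
v(w_s-1)+(v-1)\tau=0,\qquad w_s(v-1)+(w_s-1)\tau=0.
\]
These equations give $\tau^2=vw_s$, and the first becomes $(\tau-1)(\tau+v)=0$. As $\tau>0$, we get $\tau=1$ and $\gamma=0$, a contradiction.

So every pair $s,t$ falls in the second case, where $m$ and $ab$ are constant. This gives $v_{tr}v_{sr}=1$ for all distinct $r,s,t$. Fix $r$ and apply it to the three pairs among three other vertices $s,t,u$. We get $v_{tr}=1$, although $r\sim t$. This contradiction ends Step 3.

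\medskip\noindent\emph{Step 4: paths and cycles.} A path, or a cycle of length at least four, has no triangle. Its law therefore has the form \eqref{ising} with nonzero couplings. We use the classical decimation of an Ising chain. Summing out a vertex with field $g$ and neighbors $r,s$ produces the factor $2\cosh(g+J\sigma_r+J'\sigma_s)$, whose odds ratio is
\[
\frac{\cosh2g+\cosh2(J+J')}{\cosh2g+\cosh2(J-J')}.
\]
This is strictly monotone in $|g|$, because $JJ'\ne0$. It must be the same in both classes, and $g_{1t}\ne g_{2t}$ by regularity. Hence $g_{1t}=-g_{2t}$, which proves (b).

\medskip\noindent\emph{Step 5: converse and sharpness.} A law \eqref{ising} has a logistic posterior. It suffices to check that the stated forms survive the deletion of a vertex. Deleting a vertex of degree at most one changes only the field of its neighbor, if any, whose degree drops to at most one. Deleting a vertex of degree two adds $\log\cosh(g+J\sigma_r+J'\sigma_s)$ to the exponent. Its coefficient of $\sigma_r\sigma_s$ is even in $g$, and its coefficients of $\sigma_r$ and $\sigma_s$ are odd in $g$. No degree increases, so the form is preserved.

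Finally, take four features, $k=\sum_ty_t$, and
\[
P_1(y)\propto e_k9^k,\qquad P_2(y)\propto e_k9^{4-k},\qquad(e_0,\dots,e_4)=\big(\tfrac1{71},1,\tfrac{17}7,1,\tfrac1{71}\big).
\]
The quotient $P_2/P_1$ is $9^{4-2k}$. On three features with sum $k$, it is
\[
9^{3-2k}\,\frac{9e_k+e_{k+1}}{e_k+9e_{k+1}}=(9/2)^{3-2k}.
\]
On two features the classes have the same odds ratio, since flipping all bits exchanges $P_1$ and $P_2$. The law is thus regular and stably logistic. Its graph is complete, because $e_0e_2\ne e_1^2$. \hfill$\square$

\section{Conclusion}

The discriminative form of the Naive Bayes holds far beyond conditional independence. It accommodates every observation law of finite total correlation. With few classes, it also accommodates nearly maximal dependence between the features. For sparse networks, the generative model becomes generically necessary only at about $K/D$ classes. Missing features change the picture: for regular stably logistic laws, three classes already make \eqref{nb} equivalent to the Naive Bayes.

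We have not determined the exact integer $N^*$ for general networks, nor parametrized the exceptional blocks of Proposition 5. Another perspective is the same study for models with a sequence of labels, such as the Hidden Markov Model.

\section*{Appendix}

\subsection*{A. Two equal increments: proof of Lemma 1}

The exchange argument in the first paragraph is that of \cite[Lemma 3.2]{bc}, where it is traced to \AA dlandsvik and Nenashev.

Write $S_n=S(\theta_1,\dots,\theta_n)$. Since $\delta_n=\delta_{n+1}$, equation \eqref{inc} shows that, almost everywhere, $E(\theta)\cap S_{n+1}$ equals the intersection of $E(\theta)$ with the sum of any $n$ of the $n+1$ spaces. Replacing the $\theta_j$ one at a time, we get
\[
E(\theta)\cap S_n=E(\theta)\cap S(\theta_1',\dots,\theta_n')
\]
for almost all values of the $2n+1$ parameters. By Fubini's theorem, we can fix the $\theta_j'$ so that this holds for almost all values of the others. Call the right side $F(\theta)$.

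Let $W$ be the smallest subspace that contains $F(\theta)$ for almost every $\theta$. It exists because the subspaces with this property are closed under finite intersection. By Fubini's theorem again, $W\subset S_n$ almost everywhere. Consequently, almost everywhere,
\[
E(\theta)\cap S_{n+1}=F(\theta)=E(\theta)\cap W,\qquad(E(\theta)+W)\cap S_{n+1}=W.
\]
The first identity shows that the image of $E(\theta)$ in $\mathbb R^\Omega/W$ has dimension $\delta_n$. So $U=W^\perp$ has $d(U)=\delta_n$. The second shows that this image meets the sum of the other $n+1$ images trivially. By symmetry, the $n+2$ images are in direct sum. Hence $\dim U\ge(n+2)\delta_n$. \hfill$\square$

\subsection*{B. A rank bound for every network: proof of Lemma 2}

Assume $U\ne0$. We reduce the bound to a counting problem by a degeneration in the spirit of \cite{draisma}. We then solve that problem with an entropy inequality.

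\medskip\noindent\emph{From a subspace to a set of points.} Number the free parameters $\vartheta_1,\dots,\vartheta_{D-1}$. If $\vartheta_j=\theta^{(t)}(a\mid z)$, let $\varphi_j(y)$ be the indicator of $\{y_t=a,\ y_{\mathrm{pa}(t)}=z\}$. The vector $\varphi(y)$ determines $y$, so the integers $\ell(y)=\sum_j2^j\varphi_j(y)$ are distinct. At $\vartheta_j=\varepsilon^{2^j}$, as $\varepsilon\to0$,
\[
q_\theta(y)=\varepsilon^{\ell(y)}\big(1+O(\varepsilon)\big),\qquad\vartheta_j\frac{\partial q_\theta(y)}{\partial\vartheta_j}=\varepsilon^{\ell(y)}\big(\varphi_j(y)+O(\varepsilon)\big).
\]
Gaussian elimination gives a set $Y\subset\Omega$ and a basis $(f_y)_{y\in Y}$ of $U$ such that $f_y(y)=1$, and $f_y(y')=0$ whenever $\ell(y')<\ell(y)$. Pair $\varepsilon^{-\ell(y)}f_y$ with the $D$ vectors above. The resulting matrix converges to the matrix with rows $(1,\varphi(y))$, $y\in Y$. So $d(U)$ is at least the dimension of the span of $1,\varphi_1,\dots,\varphi_{D-1}$ restricted to $Y$.

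\medskip\noindent\emph{From points to monomials.} We use the standard monomials of $Y$. Let $\Delta$ be the set of $e\in\mathbb N^T$ such that, on $Y$, the monomial $y^e$ is not a linear combination of lexicographically smaller monomials. These monomials form a basis of $\mathbb R^Y$, so $|\Delta|=\dim U$. Multiplying a relation by a monomial shows that $\Delta$ is closed under decreasing coordinates. The identity $\prod_{a=0}^{M_t-1}(y_t-a)=0$ shows that $\Delta\subset\Omega$.

Let $\mathcal M_t$ be the set of $e\in\Omega$ with $e_t\ge1$ and with $e_s=0$ outside $\{t\}\cup\mathrm{pa}(t)$. These sets are disjoint because $G$ is acyclic. For $e\in\mathcal M_t$, the function $y^e$ depends only on $(y_t,y_{\mathrm{pa}(t)})$ and vanishes when $y_t=0$. It thus lies in the span of the $\varphi_j$. Counting the constant monomial as well, we obtain
\begin{align}
d(U)\ge1+\sum_t|\Delta\cap\mathcal M_t|.\label{count}
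\end{align}

\medskip\noindent\emph{Counting.} Let $e$ be uniform on $\Delta$, and put
\[
\beta=|\Delta|/K,\qquad\eta_t=\big|\Pr(e_t\ge1)-(1-1/M_t)\big|.
\]
Setting the coordinates outside $\{t\}\cup\mathrm{pa}(t)$ to zero maps $\{e\in\Delta:e_t\ge1\}$ into $\Delta\cap\mathcal M_t$. Each fiber has at most $K(1-1/M_t)/D_t$ elements. Therefore
\[
|\Delta\cap\mathcal M_t|\ge\beta D_t\frac{\Pr(e_t\ge1)}{1-1/M_t}\ge\beta D_t(1-2\eta_t).
\]
Pinsker's inequality and the subadditivity of entropy give
\[
2\sum_t\eta_t^2\le\sum_t\big(\log M_t-H(e_t)\big)\le\log K-\log|\Delta|=\log(1/\beta).
\]
By \eqref{count} and the Cauchy--Schwarz inequality,
\[
d(U)\ge\beta\Big(D-\sqrt{2\log(1/\beta)\textstyle\sum_tD_t^2}\Big).
\]
If $\beta\ge1/D$, the right side is at least $\beta D_-$. If $\beta<1/D$, then \eqref{count} gives $d(U)\ge1>\beta D\ge\beta D_-$. Since $\beta=\dim U/K$, the lemma follows. \hfill$\square$

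\end{document}
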